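# How Far Can the Loss Path Kernel Bound for Wide Multi-Output Networks Be Improved?

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss path kernel analysis of Chen et al. (2023) gives a closed-form generalization bound for infinite-width networks trained by gradient flow on a bounded Lipschitz loss. The bound allows any number $k$ of outputs, and it sees the $n$ inputs through the sum of the absolute entries of the neural tangent kernel (NTK) matrix. We study how much it can be improved in the worst case over such losses, which may be nonconvex and sharply curved. We find the best bound that ignores $k$, within a factor $\sqrt2$ for every kernel, and the best bound that uses only $k$ and the spectrum, within a constant. Our main result is an example in which nearly orthogonal inputs behave very differently from orthogonal ones. For large $k$ and $n\ge k^3$, we construct a kernel with unit diagonal and off-diagonal entries at most $4/k$ whose worst-case Rademacher complexity is $\Omega(k^{1/4})$ times that of the identity kernel. The effect extends to the true generalization gap. With a purpose-built loss and $n\approx k^3$ such inputs, an infinite-width ReLU network overfits by time $O(n/\sqrt k)$, whereas orthogonal inputs require time $\Omega(n)$. The construction combines parabolas over a finite field with Gaussian measures on lattices. Whether the exponent $1/4$ is optimal remains open.

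## 1 Introduction

A generalization bound is especially useful when it can be evaluated before training. For very wide neural networks (NNs) this is possible, because training is governed by a fixed kernel $\Theta$, the NTK [14]. The early NTK-based bounds treat a single output and a particular loss [3, 7]. Chen et al. [8] removed both restrictions with their loss path kernel (LPK). They consider the class $\mathcal G_T$ of loss functions that gradient flow reaches at time $T$ while lowering its training loss by at most $B^2$. For an infinite-width NN and a $\rho$-Lipschitz loss, they prove

$$
\hat{\mathcal R}_{S}(\mathcal G_T)\le U_\infty=\frac{\rho B\sqrt T}{n}\sqrt{\sum_{i,j}|\Theta_{ij}|},\qquad \Theta_{ij}=\Theta(x_i,x_j). \tag{1}
$$

Bound (1) charges for every pair of inputs and ignores the number $k$ of outputs. Maurer's vector contraction inequality [17] makes the opposite choice: it replaces the sum by $2k\operatorname{Tr}\Theta$. One would like to combine their advantages.

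The usual reason for the factor $k$ is that $k$ strongly correlated inputs can share one output vector that stores $k$ bits. This suggests keeping only the $k$ largest entries of each row in (1). In particular, correlations of order $1/k$ should be harmless. We show that this is false, and we identify two refinements that are valid and optimal.

**Table 1:** The quantity multiplying $\rho B\sqrt T/n$ in a bound that is valid for all bounded Lipschitz losses. The value $\operatorname{sdp}(\Theta)$ is defined in Sec. 4.1.

| Information used | Earlier upper bound | This paper |
|---|---|---|
| $\Theta$, but not $k$ | $\sqrt{\sum_{ij}\lvert\Theta_{ij}\rvert}$ [8] | $\sqrt{\operatorname{sdp}(\Theta)}$, optimal within $\sqrt2$ for every $\Theta$ |
| $k\le n$ and the eigenvalues $\lambda_j$ | $\sqrt{2k\sum_j\lambda_j}$ [17] | Optimal order $\sqrt{k\sum_{j\le\lceil n/k\rceil}\lambda_j}$ |
| Unit diagonal, other entries in $[0,4/k]$, $n\ge k^3$ | $\sqrt{2kn}$ [17] | Lower bound $\Omega(k^{1/4}\sqrt n)$ |

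We make three contributions.

- Sec. 4 proves the first two rows of Table 1. For a kernel with nonnegative entries, no bound that ignores $k$ can improve (1) by more than a factor $\sqrt2$.
- Sec. 5 constructs the nearly orthogonal example. It also shows that every valid bound that is monotone in the absolute kernel entries is sometimes loose by $\Omega(k^{1/4})$.
- Sec. 6 proves lower bounds on the true generalization gap of gradient flow on i.i.d. samples, for kernels that include ReLU NTKs. These limit every method of proof.

The lower bounds use designed losses, and labels that contain the index of their input. They say nothing about the square loss or cross-entropy.

## 2 Related Work

**Loss path kernels.** Chen et al. [8] complement their upper bound with a lower bound of trace order for a class larger than $\mathcal G_T$. A later paper [9] studies single-trajectory bounds under a quantitative smoothness assumption and gives a lower bound of the same type. We keep the assumptions of [8], which place no limit on curvature, and we bound $\mathcal G_T$ itself from below.

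**Vector-valued prediction.** The trace bound for one output is classical [5], and Maurer [17] extended it to $k$ outputs. Better dependence on $k$ is available for losses that are Lipschitz in the maximum norm [13], a stronger assumption than ours. The closest lower bounds are those of Feldman [12], Magen and Shamir [16], and Schliserman and Koren [21], which show that dependence on the output dimension is necessary for suitably chosen inputs. We use their device of storing labels in well-separated output vectors. Our question is how the complexity depends on the Gram matrix, particularly when no group of $k$ inputs shares a substantial direction.

**Codes and lattices.** Our inputs are the columns of DeVore's compressed sensing matrix [11]. Its rank is deficient modulo $p$ because of the standard parity checks of Reed–Muller codes. The fact that integer combinations of lattice codewords remain decodable is the basis of compute-and-forward [18]. We also use lattice averaging [15], a correlation inequality of Regev and Stephens-Davidowitz [19], and the argument behind Shearer's lemma [10].

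**Designed gradient dynamics.** Recording the sample in the iterate and then using that record to steer training is a familiar technique [1, 2]. Appendix C develops a version for kernel gradient flow, where the loss of an example sees only the network's output on that example.

## 3 Infinite-Width Gradient Flow and Its Optimal Constant

This section fixes notation and reduces the search for the best form of (1) to a question about the kernel matrix.

### 3.1 Preliminaries

Let $S=\{(x_i,y_i)\}_{i=1}^n$ be drawn from $\mu$, with empirical risk $L_S$ and population risk $L_\mu$. Write $\Theta(x,x')=\langle\Phi(x),\Phi(x')\rangle$ and $\Phi_i=\Phi(x_i)$. We also write $\Theta$ for the kernel matrix, and $J$ for the all-ones matrix. After its initial output is subtracted, an infinite-width NN is $f_t=W_t\Phi$ with

$$
\frac{d}{dt}f_t(x)=-\frac1n\sum_{i=1}^n\Theta(x,x_i)\nabla_f\ell(f_t(x_i),y_i),\qquad f_0=0. \tag{2}
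$$

A loss is *admissible* if each $\ell(\cdot,y):\mathbb R^k\to[0,1]$ is infinitely differentiable and $\rho$-Lipschitz in the Euclidean norm. Our examples have finitely many labels. Placing them at distinct points of $\mathbb R^k$ and using a partition of unity makes the loss differentiable in $y$ too, as [8] requires.

The squared LPK norm of a training run is

$$
\frac1{n^2}\sum_{i,j}\mathsf K_T(z_i,z_j;S)=\int_0^T\|\dot W_t\|_F^2\,dt=L_S(f_0)-L_S(f_T)\le1, \tag{3}
$$

where $z_i=(x_i,y_i)$. The class $\mathcal G_T$ consists of the functions $(x,y)\mapsto\ell(f_T(x),y)$ produced by those training sets in $\operatorname{supp}\mu^{\otimes n}$ for which (3) is at most $B^2$. With independent uniform signs $\sigma_i$, its empirical Rademacher complexity is

$$
\hat{\mathcal R}_S(\mathcal G_T)=\frac1n\mathbb E_\sigma\sup_{g\in\mathcal G_T}\sum_i\sigma_i g(z_i).
$$

### 3.2 The Optimal Constant

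**Definition 1.** For a positive semidefinite $n\times n$ matrix $\Theta$, let

$$
\Lambda_k(\Theta)=\sup_{\phi_1,\dots,\phi_n}\ \mathbb E_\sigma\max_{\|W\|_F\le1}\ \sum_{i=1}^n\sigma_i\phi_i(W\Phi_i),
$$

where $W$ has $k$ rows and each $\phi_i:\mathbb R^k\to\mathbb R$ is 1-Lipschitz.

Only the restriction of $W$ to the span of the $\Phi_i$ matters, so the choice of feature map is irrelevant.

**Proposition 1.** *Every admissible loss satisfies $\hat{\mathcal R}_S(\mathcal G_T)\le\rho B\sqrt T\,\Lambda_k(\Theta)/n$. Conversely, fix the inputs, $k$, $\rho$ and $T$. For all sufficiently small $B>0$, the right side equals the supremum of the left side over admissible losses, labels, and distributions whose support contains $S$.*

Thus $\Lambda_k(\Theta)$ is exactly the smallest quantity that can replace the square root in (1).

## 4 Two Optimal Refinements

We first consider bounds that ignore $k$, and then bounds that use $k$ but see only the eigenvalues of the kernel.

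### 4.1 Bounds That Ignore the Number of Outputs

Let $\operatorname{sdp}(\Theta)=\max\sum_{i,j}\Theta_{ij}\langle v_i,v_j\rangle$, where the maximum is over unit vectors $v_1,\dots,v_n\in\mathbb R^n$. This is the value of a semidefinite program.

**Theorem 1.** *For every positive semidefinite $\Theta$,*

$$
\sqrt{\frac{\operatorname{sdp}(\Theta)}2}\ \le\ \sup_k\Lambda_k(\Theta)\ \le\ \min\left\{\sqrt{\operatorname{sdp}(\Theta)},\ \sqrt{\frac{\operatorname{sdp}(\Theta)}2}+\sqrt{\frac{\operatorname{Tr}\Theta}2}\right\}.
$$

The theorem has three consequences.

- If all entries are nonnegative, then $\operatorname{sdp}(\Theta)=\sum_{ij}|\Theta_{ij}|$, so (1) can be improved by at most $\sqrt2$. If the entries are also within a fixed factor of each other, the best improvement tends to $\sqrt2$ as $n\to\infty$.
- With mixed signs the improvement can be polynomial. For a symmetric Hadamard matrix $A$, the kernel $I+A/\sqrt n$ has $\operatorname{sdp}\le2n$, while its absolute entries sum to at least $(n-1)\sqrt n$.
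- The main bound $U_1$ in [8, Theorem 3] contains a trace term and a term $\Delta$ that measures variation between training sets. The latter cannot be dropped. For $\Theta=J$, the trace term alone gives at most $\rho B\sqrt{T/n}$, whereas the complexity can approach $\rho B\sqrt{T/2}$.

### 4.2 Bounds That Use the Spectrum

**Theorem 2.** *Let $k\le n$, let $\lambda_1\ge\dots\ge\lambda_n\ge0$, and put $\Sigma=\sum_{j\le\lceil n/k\rceil}\lambda_j$. Every kernel matrix with these eigenvalues has $\Lambda_k\le(1+\sqrt2)\sqrt{k\Sigma}$. Some kernel matrix with these eigenvalues has $\Lambda_k\ge\frac16\sqrt{k\Sigma}$.*

The trace in Maurer's bound can therefore be truncated after $\lceil n/k\rceil$ eigenvalues. Any further improvement beyond a constant must use more than the spectrum.

## 5 Nearly Orthogonal Inputs

The matrices that attain Theorem 2 have eigenvectors supported on $k$ points. We now ask whether $k$ still matters when every set of $k$ inputs is close to orthogonal.

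### 5.1 Entrywise Truncation Fails

Define

$$
\operatorname{top}_k(\Theta)=\sum_{i=1}^n\max_{|I|\le k}\sum_{j\in I}|\Theta_{ij}|.
$$

For kernels with unit diagonal, $\sqrt{\operatorname{top}_k(\Theta)}$ is a natural candidate for the order of an upper bound on $\Lambda_k$. It gives the scalar trace bound at $k=1$ and gives (1) at $k=n$. For every $k$, it refines both (1) and Maurer's bound.

**Theorem 3.** *For all sufficiently large $k$ and all $n\ge k^3$, there is an $n\times n$ kernel matrix $\Theta$ with unit diagonal and off-diagonal entries in $[0,4/k]$ such that*

$$
\Lambda_k(\Theta)\ge2^{-11}k^{1/4}\sqrt n.
$$

*In contrast, the entrywise larger kernel $\bar\Theta=(1-4/k)I+(4/k)J$ has $\Lambda_k(\bar\Theta)\le4\sqrt n$.*

Here $\operatorname{top}_k(\Theta)\le5n$, and every $k\times k$ principal submatrix has norm at most 5. The candidate bound therefore fails. A truncation of (1) that is valid up to a constant must keep $\Omega(k^{3/2})$ entries per row.

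**Corollary 1.** *Take $k$ and $n$ as in Theorem 3. Let $U$ be an upper bound on $\Lambda_k$ that is nondecreasing in each $|\Theta_{ij}|$. Then $U(\bar\Theta)\ge2^{-13}k^{1/4}\Lambda_k(\bar\Theta)$.*

Indeed, $U(\bar\Theta)\ge U(\Theta)\ge\Lambda_k(\Theta)$. Both (1) and Maurer's bound are monotone in this sense.

### 5.2 The Construction

Let $p$ be an odd prime, and let $\mathcal P$ be the set of $N=p^3$ polynomials of degree at most two over $\mathbb F_p$. For $g\in\mathcal P$, let $\mathbf 1_g\in\mathbb R^{p^2}$ be the indicator of the graph $\{(t,g(t)):t\in\mathbb F_p\}$. Put

$$
x_g=\mathbf 1_g/\sqrt p,\qquad G_{gh}=\langle x_g,x_h\rangle.
$$

Distinct graphs meet at most twice, so $G$ has unit diagonal and all other entries in $[0,2/p]$.

Let $H\subset\mathbb R^{p^2}$ consist of the vectors that sum to zero on every vertical line $\{t\}\times\mathbb F_p$. A point lies on $p^2$ graphs. Two distinct points lie on $p$ graphs if their first coordinates differ, and on none otherwise. Hence every matrix $W$ with rows in $H$ satisfies

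$$
W\sum_gx_gx_g^\top=pW,\qquad \sum_gWx_g=0. \tag{4}
$$

**Lemma 1 (Shattering).** *For all sufficiently large primes $p$, there are a set $I\subseteq\mathcal P$ with $|I|\ge N/8$ and smooth 1-Lipschitz functions $\phi_g:\mathbb R^p\to[-\frac14,\frac14]$, identically zero for $g\notin I$, with the following property. For every $\sigma\in\{\pm1\}^I$, some $p\times p^2$ matrix $W_\sigma$ with rows in $H$ satisfies:*

1. *$\|W_\sigma x_g\|\le32p^{1/4}$ for every $g\in\mathcal P$;*
2. *for every $g\in I$, the function $\phi_g$ equals $\sigma_g/4$ on the ball of radius $1/8$ around $W_\sigma x_g$.*

By (4), $\|W_\sigma\|_F^2\le1024N/\sqrt p$. Orthogonal inputs would require squared norm of order $N$.

The saving comes from divisibility. Requiring an integer vector to sum to a multiple of $p$ along every graph looks like $p^3$ conditions, but at most about $3p^2/4$ of them are independent. There are consequently many solutions with entries of order $p^{3/4}$. We enlarge the spacing between possible outputs by $p$ and pay only $p^{3/4}$ in the weights. Appendix B gives the full argument.

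## 6 Case Study: The Generalization Gap of Wide ReLU Networks

A lower bound for $\mathcal G_T$ could be caused by unlikely training sets. This section concerns the model trained on an i.i.d. sample. We set $\rho=1$ and write $\operatorname{gap}_T=L_\mu(f_T)-L_S(f_T)$.

Call a kernel on the unit sphere *regular* if $\Theta(x,x')=\kappa(\langle x,x'\rangle)$, where

$$
\kappa(t)=\sum_{m\ge0}\kappa_mt^m,\qquad \kappa_m\ge0,\quad\kappa_1>0,\quad\kappa(1)=1.
$$

The linear kernel is regular. So is the normalized NTK of a fully connected ReLU network of any fixed depth, which also has $\kappa_0>0$. It is built by sums, products and compositions from the two arc-cosine kernels [6], whose Taylor coefficients are nonnegative and whose constant and linear coefficients are positive.

### 6.1 Arbitrary Inputs

Symmetrization, (3) and Maurer's inequality give

$$
\mathbb E\operatorname{gap}_T\le2\sqrt{2kT\sup_x\Theta(x,x)/n}. \tag{5}
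$$

**Theorem 4.** *For every $\Gamma\ge1$ there are constants $c,C,k_0>0$ with the following property. Let $x_1,\dots,x_n$ be any inputs with $0<\theta\le\Theta_{ij}\le\Gamma\theta$ for all $i,j$, and let $k_0\le k\le n$. There are a distribution with input uniform on these points, an admissible loss with $k$ outputs, and a time $T\le C/\theta$ for which*

$$
\mathbb E\operatorname{gap}_T\ge c\sqrt{k/n}.
$$

This applies to a ReLU NTK on every set of unit inputs with nonnegative coordinates. At the stated time it matches (5) up to a constant. For $k=n$ it also matches (1) up to a constant.

### 6.2 Orthogonal and Nearly Orthogonal Inputs

When $k\ll n$, the gap in Theorem 4 is small. We next ask how long training must last before the gap reaches a constant.

**Proposition 2.** *Let the kernel be regular and the input uniform on $n$ orthonormal vectors. For every label distribution and every admissible loss with $k$ outputs,*

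$$
\mathbb E|\operatorname{gap}_T|\le C\left(\sqrt{T/n}+\sqrt{k\log(2+nT)/n}\right),
$$

*where $C$ is an absolute constant.*

**Theorem 5.** *Fix a regular kernel. There are constants $c,C>0$ such that the following holds for all sufficiently large primes $p$, with $n=p^3$ and $k=p+3$. There are a distribution whose input is uniform on $n$ unit vectors with pairwise inner products in $(0,3/p]$, an admissible loss with $k$ outputs, and a time $T\le Cn/\sqrt k$ for which*

$$
\Pr(\operatorname{gap}_T\ge c)\longrightarrow1\qquad(p\to\infty).
$$

For these $n$ and $k$, orthogonal inputs need time $\Omega(n)$ to produce a constant expected gap. Changing their inner products by $O(1/k)$ can therefore accelerate overfitting by a factor of order $\sqrt k$.

For the linear kernel, the sample in Theorem 5 has $\mathbb E\operatorname{top}_k(\Theta)=O(n)$, because each sampled input has fewer than one further copy on average. The truncated form of (1) tends to zero while the true gap stays constant. It is thus false as a generalization bound, whatever the method of proof.

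## 7 Conclusion and Future Work

Among bounds that ignore the number of outputs, the infinite-width LPK bound is within $\sqrt2$ of optimal for every entrywise nonnegative kernel. When $k$ is known, the spectrum can be truncated, but the rows of the kernel cannot be truncated to $k$ entries.

We have not determined the exact exponent for nearly orthogonal inputs. The worst ratio $\Lambda_k/\sqrt n$ lies between orders $k^{1/4}$ and $k^{1/2}$. Our constants are unoptimized, so the separation is asymptotic. It also remains open whether entrywise truncation is valid for convex losses, and how much of Theorem 5 survives a uniform bound on curvature.

# Appendices

## A Complete Proofs for the Optimal Refinements

We use the standard fact that a real 1-Lipschitz function on a subset of a metric space has a 1-Lipschitz extension to the whole space.

### A.1 Proof of Proposition 1

Put $R=B\sqrt T$. By (3) and Cauchy–Schwarz, every model in $\mathcal G_T$ has $\|W_T\|_F\le R$. The upper bound follows by taking $\phi_i(u)=\ell(Ru,y_i)/(\rho R)$.

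For the converse, we may assume $\Theta\ne0$. Let $\lambda_+$ be its smallest positive eigenvalue, and take $B$ so small that

$$
\rho R\max_i\sqrt{\Theta_{ii}}\le\tfrac14,\qquad nB\le\rho\sqrt{T\lambda_+}.
$$

By mollification and subtraction of constants, it suffices to consider smooth $\phi_i$ with $\phi_i(0)=0$. For each $\sigma$, choose a maximizer in Definition 1 of the form $W_\sigma=\sum_i\alpha_{\sigma,i}\Phi_i^\top$, with $\sum_i\|\alpha_{\sigma,i}\|^2\le1/\lambda_+$.

Let $h:\mathbb R\to[0,1]$ be smooth and 1-Lipschitz, with $h(t)=\frac12+t$ on $[-\frac14,\frac14]$. Introduce labels $i$ and $(\sigma,i)$, with losses

$$
\ell(f,i)=h\big(\rho R\,\phi_i(f/R)\big),\qquad
\ell(f,(\sigma,i))=h\left(-\frac{nR}{T}\langle\alpha_{\sigma,i},f\rangle\right).
$$

These are admissible. Let $\mu$ give positive mass to every $(x_i,i)$ and every $(x_i,(\sigma,i))$.

On the training set $\{(x_i,(\sigma,i))\}_i$, the solution of (2) is $W_t=(tR/T)W_\sigma$, since all arguments of $h$ stay in its linear range. Its value of (3) is at most $B^2$. For $S=\{(x_i,i)\}_i$, we therefore obtain

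$$
\hat{\mathcal R}_S(\mathcal G_T)\ge\frac{\rho R}{n}\,\mathbb E\sum_i\sigma_i\phi_i(W_\sigma\Phi_i).
$$

Take the supremum over the $\phi_i$. ∎

### A.2 Proof of Theorem 1

For a matrix $W$ with any number of rows,

$$
\sum_i\|W\Phi_i\|=\max_{\|v_i\|=1}\Big\langle W,\sum_iv_i\Phi_i^\top\Big\rangle\le\|W\|_F\sqrt{\operatorname{sdp}(\Theta)}. \tag{6}
$$

Since we may assume $\phi_i(0)=0$, this gives $\Lambda_k\le\sqrt{\operatorname{sdp}(\Theta)}$.

For the other upper bound, let $W_\sigma$ be a maximizer. Set $Y_i=W_\sigma\Phi_i$ and $h_i=\mathbb E[\sigma_iY_i]$. Let $Y_i^+$ and $Y_i^-$ be independent, with the laws of $Y_i$ given $\sigma_i=1$ and $\sigma_i=-1$. Their means are $\mathbb EY_i\pm h_i$, so

$$
\mathbb E\|Y_i^+-Y_i^-\|^2=2\mathbb E\|Y_i\|^2-2\|\mathbb EY_i\|^2+2\|h_i\|^2.
$$

Consequently,

$$
\mathbb E[\sigma_i\phi_i(Y_i)]\le\tfrac12\mathbb E\|Y_i^+-Y_i^-\|\le\frac{\sqrt{\mathbb E\|Y_i\|^2}+\|h_i\|}{\sqrt2}.
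$$

Apply (6) to the matrix obtained by stacking all $2^{-n/2}W_\sigma$. This gives $\sum_i\sqrt{\mathbb E\|Y_i\|^2}\le\sqrt{\operatorname{sdp}(\Theta)}$. For deterministic unit vectors $a_i$ aligned with $h_i$,

$$
\sum_i\|h_i\|=\mathbb E\Big\langle W_\sigma,\sum_i\sigma_ia_i\Phi_i^\top\Big\rangle\le\sqrt{\operatorname{Tr}\Theta}.
$$

Summing over $i$ proves the upper bound.

For the lower bound, assume $\Theta\neq0$. Choose optimal $v_i$ and put $V=\sum_iv_i\Phi_i^\top/\sqrt{\operatorname{sdp}(\Theta)}$. Then $\|V\|_F=1$ and $\sum_i\|V\Phi_i\|\ge\sqrt{\operatorname{sdp}(\Theta)}$. Let $(e_\sigma)$ be an orthonormal basis of $\mathbb R^{2^n}$, and set $W_\sigma=e_\sigma\otimes V$.

For each $i$, the points $W_\sigma\Phi_i$ are at pairwise distance $\sqrt2\|V\Phi_i\|$. The assignment $\phi_i(W_\sigma\Phi_i)=\sigma_i\|V\Phi_i\|/\sqrt2$ is therefore 1-Lipschitz, and its extension gives the claim. ∎

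### A.3 Proof of Theorem 2

Maurer's inequality [17, Corollary 4] states that, for 1-Lipschitz $\phi_i$ and any set of tuples $(u_1,\dots,u_n)\in(\mathbb R^k)^n$,

$$
\mathbb E\sup_u\sum_i\sigma_i\phi_i(u_i)\le\sqrt2\,\mathbb E\sup_u\sum_{i,a}\sigma_{ia}u_{ia},
$$

where all signs are independent.

Suppose $\Theta=\Theta'+\Theta''$ with both terms positive semidefinite, and write $\Phi_i=(\Phi_i',\Phi_i'')$. Remove the second component using the Lipschitz property and (6). Then apply Maurer's inequality to the first. This gives

$$
\Lambda_k(\Theta)\le\sqrt{2k\operatorname{Tr}\Theta'}+\sqrt{n\|\Theta''\|_{\rm op}}, \tag{7}
$$

because $\operatorname{sdp}(\Theta'')\le n\|\Theta''\|_{\rm op}$. Let $\Theta'$ consist of the leading $\lceil n/k\rceil$ spectral components. Then $n\|\Theta''\|_{\rm op}\le k\Sigma$, which proves the upper bound.

For the lower bound, put $r=\lfloor n/k\rfloor$ and $\Sigma'=\sum_{j\le r}\lambda_j\ge\Sigma/2$. We may assume $\Sigma'>0$. Choose the first $r$ eigenvectors to be normalized indicators of disjoint blocks $I_1,\dots,I_r$ of size $k$. In the spectral feature map, coordinate $j\le r$ of $\Phi_i$ is $\sqrt{\lambda_j/k}$ on $I_j$ and zero elsewhere.

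A volume comparison gives $2^k$ points $u_s$, indexed by $s\in\{\pm1\}^k$, that lie in the unit ball of $\mathbb R^k$ and are pairwise at least $1/2$ apart. For $j\le r$, let column $j$ of $W_\sigma$ be $\sqrt{\lambda_j/\Sigma'}\,u_{\sigma|I_j}$. Set the other columns to zero. Then $\|W_\sigma\|_F\le1$, and

$$
W_\sigma\Phi_i=\frac{\lambda_j}{\sqrt{k\Sigma'}}\,u_{\sigma|I_j}\qquad(i\in I_j).
$$

We can assign the value $\sigma_i\lambda_j/(4\sqrt{k\Sigma'})$ to $\phi_i$ at this point, and take $\phi_i=0$ outside the blocks. Summing gives $\Lambda_k\ge\frac14\sqrt{k\Sigma'}\ge\frac16\sqrt{k\Sigma}$. ∎

## B Complete Proofs for Nearly Orthogonal Inputs

### B.1 Gaussian Measures on Lattices

Fix $\beta>0$ and write $\vartheta(A)=\sum_{w\in A}e^{-\|w\|^2/(2\beta^2)}$. The discrete Gaussian on a lattice $\mathcal L$ gives a subset $A$ probability $\vartheta(A)/\vartheta(\mathcal L)$. Parts (a) and (b) below are standard [4], and (c) is due to [19]. We include their proofs for convenience.

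**Lemma 2.** *Let $\mathcal L$ have rank $r$ and covolume $\det\mathcal L$, and let $w$ be its discrete Gaussian.*

*(a) $\vartheta(\mathcal L+v)\le\vartheta(\mathcal L)$ for all $v$, and $\vartheta(\mathcal L)\ge\beta^r/\det\mathcal L$.*

*(b) $\mathbb Ee^{\langle v,w\rangle}\le e^{\beta^2\|v\|^2/2}$ for all $v$.*

*(c) For subgroups $\mathcal M,\mathcal N\subseteq\mathcal L$, we have $\vartheta(\mathcal M)\vartheta(\mathcal N)\le\vartheta(\mathcal L)\vartheta(\mathcal M\cap\mathcal N)$.*

*Proof.* For $v$ in the span of $\mathcal L$, Poisson summation gives

$$
\vartheta(\mathcal L+v)=\frac{(\sqrt{2\pi}\beta)^r}{\det\mathcal L}\sum_{\xi\in\mathcal L^*}e^{-2\pi^2\beta^2\|\xi\|^2}\cos(2\pi\langle\xi,v\rangle).
$$

An orthogonal component of $v$ only decreases the left side. This proves (a). Completing the square then gives (b).

The indicator of $\mathcal M$ is the Haar average of the characters of $\mathcal L/\mathcal M$. It is thus an average of functions $\cos\langle\xi,\cdot\rangle$, and the same holds for $\mathcal N$. To prove (c), it suffices to show that $\cos\langle\xi,w\rangle$ and $\cos\langle\zeta,w\rangle$ have nonnegative covariance.

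With an independent copy $w'$, that covariance is $2\mathbb E[F(w+w')F(w-w')]$, where $F(a)=\sin(\langle\xi,a\rangle/2)\sin(\langle\zeta,a\rangle/2)$. The pair $(w+w',w-w')$ ranges bijectively over the pairs of lattice points that are congruent modulo $2\mathcal L$. The covariance therefore equals

$$
\frac2{\vartheta(\mathcal L)^2}\sum_{A\in\mathcal L/2\mathcal L}\Big(\sum_{a\in A}F(a)e^{-\|a\|^2/(4\beta^2)}\Big)^2\ge0.\qquad∎
$$

### B.2 Proof of Lemma 1

Throughout, $p$ is sufficiently large and $\beta=16p^{3/4}$.

**Step 1: Rank modulo $p$.** Consider the functions $(t,v)\mapsto t^av^b$ on $\mathbb F_p^2$ with $a,b\ge0$ and $a+2b\le p-2$. They are linearly independent, and their number is

$$
\sum_{b=0}^{(p-3)/2}(p-1-2b)=\frac{p^2-1}{4}.
$$

On the graph of any $g\in\mathcal P$, each becomes a polynomial in $t$ of degree at most $p-2$. Such a polynomial sums to zero over $\mathbb F_p$. Hence the vectors $\mathbf 1_g$ have rank at most $(3p^2+1)/4$ over $\mathbb F_p$.

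**Step 2: A lattice of outputs.** The number of $v\in\mathbb Z^p$ with $\|v\|^2<p$ is at most $e^p(\sum_{m\in\mathbb Z}e^{-m^2})^p\le5^p$. Choose a prime $Q\in(5^p,2\cdot5^p]$. Each nonzero such $v$ is orthogonal modulo $Q$ to a fraction $1/Q$ of the vectors $\xi\in\mathbb F_Q^p$. Some $\xi$ is therefore orthogonal to none of them. Put

$$
\mathcal C=\{v\in\mathbb Z^p:\langle\xi,v\rangle\equiv0\pmod Q\}.
$$

This lattice has index at most $Q$ and minimum distance at least $\sqrt p$. Since $Q\ne p$, we also have $\mathcal C\cap p\mathbb Z^p=p\,\mathcal C$.

**Step 3: A lattice of weights.** Let $\mathcal L_0$ consist of the integer $p\times p^2$ matrices with rows in $H$. It is an orthogonal sum of $p^2$ copies of $\{v\in\mathbb Z^p:\sum v_i=0\}$. Its rank is thus $p^2(p-1)$ and its covolume is $p^{p^2/2}$. Define

$$
\mathcal L=\{V\in\mathcal L_0:\text{ every column lies in }\mathcal C,\ \ V\mathbf 1_g\in p\mathbb Z^p\text{ for all }g\}.
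$$

By Steps 1 and 2, its index in $\mathcal L_0$ is at most $Q^{p^2}p^{p(3p^2+1)/4}$. Lemma 2(a) yields

$$
\begin{aligned}
\log\vartheta(\mathcal L)&\ge p^2(p-1)\log\beta-\frac{p^2}{2}\log p-p^2\log Q-\frac{p(3p^2+1)}4\log p\\
&=N\log(16/5)-O(p^2\log p)\ \ge\ N\log3.
\end{aligned} \tag{8}
$$

Let $V$ be the discrete Gaussian on $\mathcal L$. Set $W=V/p$ and $Y_g=Wx_g=V\mathbf 1_g/p^{3/2}$. Since $V\mathbf 1_g\in\mathcal C\cap p\mathbb Z^p$, each $Y_g$ lies in the 1-separated set $\mathcal C/\sqrt p$.

**Step 4: The outputs are short.** Put $\nu=\beta/p$. Lemma 2(b) gives $\mathbb Ee^{\langle a,Y_g\rangle}\le e^{\nu^2\|a\|^2/2}$. Averaging over a centered Gaussian vector $a$ with covariance $I/(2\nu^2)$ gives

$$
\mathbb Ee^{\|Y_g\|^2/(4\nu^2)}\le2^{p/2}.
$$

Thus $\Pr(\|Y_g\|^2>4\nu^2p)\le(\sqrt2/e)^p$. Since $4\nu^2p=1024\sqrt p$, the event

$$
\mathcal A=\{\|Y_g\|\le32p^{1/4}\text{ for all }g\}
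$$

has probability at least $1/2$.

**Step 5: Every subset of outputs is hard to predict.** For $K\subseteq\mathcal P$, define

$$
\mathcal L_K=\{V\in\mathcal L:V\mathbf 1_g=0\text{ for all }g\in K\},\qquad h(K)=\log\frac{\vartheta(\mathcal L)}{\vartheta(\mathcal L_K)}.
$$

Then $h(\varnothing)=0$. By (4), $\mathcal L_{\mathcal P}=\{0\}$, so (8) gives $h(\mathcal P)\ge N\log3$. Applying Lemma 2(c) inside $\mathcal L_{K\cap K'}$ shows that $h$ is submodular:

$$
h(K)+h(K')\ge h(K\cap K')+h(K\cup K').
$$

For $g_0\in\mathcal P$, the column permutation $(t,v)\mapsto(t,v+g_0(t))$ preserves $\mathcal L$ and its norm. Hence $h(K+g_0)=h(K)$.

Order $\mathcal P$ arbitrarily, and let $\delta_g=h(\{g'\le g\})-h(\{g'<g\})$. Submodularity gives $h(K)\ge\sum_{g\in K}\delta_g$. Averaging over all translates of $K$ gives

$$
h(K)\ge\frac{|K|}{N}h(\mathcal P)\ge|K|\log3.
$$

Prescribing the values $(Y_g)_{g\in K}$ selects either the empty set or a coset of $\mathcal L_K$. By Lemma 2(a), every prescription has probability at most $3^{-|K|}$. For an independent copy $Y'$, it follows that

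$$
\Pr(Y_g=Y_g'\text{ for all }g\in K)\le3^{-|K|}. \tag{9}
$$

**Step 6: Reading one bit from each output.** Choose independent uniform signs $b_g(y)$ for all $g\in\mathcal P$ and $y\in\mathcal C/\sqrt p$. Let $\pi(V)=(b_g(Y_g))_g$. By (9),

$$
\mathbb E_b\Pr\big(\pi(V)=\pi(V')\big)=\mathbb E\prod_g\frac{1+\mathbf 1\{Y_g=Y_g'\}}2\le2^{-N}\sum_{K\subseteq\mathcal P}3^{-|K|}=(2/3)^N.
$$

Fix signs for which the collision probability is at most $(2/3)^N$. By Cauchy–Schwarz, $\pi$ takes at least $\frac14(3/2)^N$ values on $\mathcal A$.

Sauer's lemma [20] states that a subset of $\{\pm1\}^N$ that shatters no set of size greater than $m$ has at most $\sum_{i\le m}\binom Ni$ elements. For $m\le N/8$, the binary entropy bound makes this sum at most $1.46^N$. Our patterns therefore shatter a set $I$ of size at least $N/8$. For each $\sigma\in\{\pm1\}^I$, choose $V\in\mathcal A$ with $\pi(V)|_I=\sigma$, and put $W_\sigma=V/p$.

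Finally, take a smooth 1-Lipschitz bump $\zeta:\mathbb R^p\to[0,\frac14]$ that equals $\frac14$ on the ball of radius $1/8$ and is supported in the open ball of radius $1/2$. For $g\in I$, define

$$
\phi_g(u)=\sum_{y\in\mathcal C/\sqrt p}b_g(y)\,\zeta(u-y).
$$

The summands have disjoint supports, so these functions have the required properties. ∎

### B.3 Proof of Theorem 3

Choose a prime $p\in[k/2,k]$ and put $R=32p^{-1/4}\sqrt N$. Use the matrices $W_\sigma/R$ and the functions $u\mapsto\phi_g(Ru)/R$ from Lemma 1, ignoring any extra outputs. This gives

$$
\Lambda_k(G)\ge\frac{|I|}{4R}\ge2^{-10}p^{1/4}\sqrt N.
$$

Let $\Theta$ be the direct sum of $m=\lfloor n/N\rfloor$ copies of $G$ and an identity matrix. Giving each copy Frobenius radius $m^{-1/2}$, and rescaling its functions accordingly, shows that $\Lambda_k(\Theta)\ge\sqrt m\,\Lambda_k(G)$. Since $mN\ge n/2$ and $p\ge k/2$, the lower bound follows.

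For $\bar\Theta$, apply (7) with $\Theta'=(4/k)J$. The result is $\Lambda_k(\bar\Theta)\le\sqrt{8n}+\sqrt n\le4\sqrt n$. ∎

## C Complete Proofs for the Case Study

### C.1 Steering Gradient Flow with Three Extra Outputs

Let $x_1,\dots,x_N$ have a kernel matrix with strictly positive entries. Let $\mu$ be uniform on the $2N$ examples $(x_j,(j,\tau))$, where $\tau\in\{\pm1\}$. We identify a sample with its multiset of labels $S=\{(j_i,\tau_i)\}_{i=1}^n$ and put

$$
d_S=\Big\|\frac1n\sum_i\Phi(x_{j_i})-\frac1N\sum_j\Phi(x_j)\Big\|.
$$

For an i.i.d. sample, $\mathbb Ed_S^2\le\max_j\Theta_{jj}/n$.

**Lemma 3.** *Let $\phi_j:\mathbb R^d\to[-1,1]$ be smooth and 1-Lipschitz, and let $\mathcal E$ be a collection of samples of size $n$. For each $S\in\mathcal E$, choose vectors $a_{S,j}\in\mathbb R^d$ and put $u_S(j)=\frac1n\sum_i\Theta_{j,j_i}a_{S,j_i}$. Suppose there are $\theta,T_0>0$ and $\Gamma\ge1$ such that every $S\in\mathcal E$ satisfies:*

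1. *$\theta\le\frac1n\sum_i\Theta_{j,j_i}\le\Gamma\theta$ for every $j$;*
2. *$T_0\ge\max\{1/\theta,\ \|a_{S,j}\|,\ 32|\langle a_{S,j},u_S(j)\rangle|\}$ for every $j$ occurring in $S$;*
3. *$\nabla\phi_j(u_S(j))=0$ for every $j$ occurring in $S$.*

*Then there are an admissible 1-Lipschitz loss with $d+3$ outputs and a time $T\le C_\Gamma T_0$ such that, for every $S\in\mathcal E$,*

$$
\operatorname{gap}_T\ge\frac{c_\Gamma}{n}\sum_i\tau_i\phi_{j_i}(u_S(j_i))-\frac{d_S}{\sqrt\theta}-\frac1n. \tag{10}
$$

*The positive constants $c_\Gamma$ and $C_\Gamma$ depend only on $\Gamma$.*

*Proof.* Write the output as $(u,v,r)\in\mathbb R^d\times\mathbb R\times\mathbb R^2$. The coordinate $q=v/\sqrt{\theta T_0}$ will serve as a clock, and $r$ will identify the sample. We first construct an unnormalized loss.

Set $T_1=(6\Gamma+8)T_0$ and $M=\frac32\Gamma(6\Gamma+8)$. Choose smooth functions with these properties:

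- $F$ is 1-Lipschitz, equals the identity on $[-M,M]$, and satisfies $|F|\le M+1$.
- $\psi$ is zero on $(-\infty,3\Gamma]$ and one on $[3\Gamma+3,\infty)$, with $0\le\psi'\le1/2$.
- $\Omega$ is zero on $(-\infty,T_0]$ and one on $[2T_0,\infty)$, and its derivative $\omega$ lies in $[0,2/T_0]$.

For a label $y=(j,\tau)$, the base loss is

$$
\ell_0(u,v,r,y)=-F(q)-F(\langle\lambda_y,r\rangle)-\tau\psi(q)\phi_j(u),
$$

with vectors $\lambda_y\in\mathbb R^2$ that we choose next.

**Identifying the sample.** The planned value of $r$ at input $j$ is $te_{S,j}$, where

$$
e_{S,j}=\frac1n\sum_i\Theta_{j,j_i}\lambda_{y_i}.
$$

Distinct multisets of size $n$ have nonproportional count vectors. This remains true after multiplication by the positive kernel weights. For $S\ne S'$, the determinant of $(e_{S,j},e_{S',j})$ is therefore a nonzero polynomial in the $\lambda_y$.

Choose the $\lambda_y$ so that all these determinants and all $e_{S,j}$ are nonzero. Then scale them down until $\|\lambda_y\|\le1$ and $|\langle\lambda_y,te_{S,j}\rangle|\le1/n$ for $0\le t\le T_1$.

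For each $j$, the rays generated by the $e_{S,j}$ meet only at the origin. We can thus choose smooth cutoffs $\chi_{S,j}:\mathbb R^2\to[0,1]$, for $S\in\mathcal E$, with disjoint compact supports. We require $\chi_{S,j}$ to equal one near $\{te_{S,j}:T_0\le t\le2T_0\}$ and to vanish near every other ray.

**Planning the clock.** Fix $S\in\mathcal E$. For $b\in\mathbb R^n$, write

$$
(\mathcal Tb)_j=\frac1{n\theta}\sum_i\Theta_{j,j_i}b_i,
$$

so that $1\le(\mathcal T\mathbf 1)_j\le\Gamma$. For each real $t$, consider the equations

$$
b_i=1-\frac{T_0\,\omega(t)^2\langle a_{S,j_i},u_S(j_i)\rangle}{(\mathcal Tb)_{j_i}}. \tag{11}
$$

The numerator has absolute value at most $1/8$. The right side therefore maps $[1/2,3/2]^n$ into $[3/4,5/4]^n$. The absolute row sums of its Jacobian are at most

$$
\frac18\,\frac{(\mathcal T\mathbf 1)_{j_i}}{(\mathcal Tb)_{j_i}^2}\le\frac12.
$$

The contraction principle gives a unique solution $b(t)$ in this cube, and the implicit function theorem shows that it is smooth. Define the planned clock by $q_t(j)=T_0^{-1}\int_0^t(\mathcal Tb(s))_j\,ds$. It satisfies

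$$
\frac1{2T_0}\le\dot q_t(j)\le\frac{3\Gamma}{2T_0}, \tag{12}
$$

so it has a smooth inverse $t_{S,j}:\mathbb R\to\mathbb R$.

**Defining the loss.** For $j$ occurring in $S$ and a small $\varepsilon>0$, put

$$
P_{S,j}=-\varepsilon\,\chi_{S,j}(r)\,\omega(t_{S,j}(q))\,
\sin\frac{\langle a_{S,j},\,u-\Omega(t_{S,j}(q))u_S(j)\rangle}{\varepsilon}.
$$

For a label $(j,\tau)$, let $\tilde\ell=\ell_0+\sum_SP_{S,j}$. The sum runs over the members of $\mathcal E$ in which $j$ occurs. This is a single loss, fixed before the sample is drawn.

At most one term $P_{S,j}$ is active at any point. Its value is $O(\varepsilon)$. Its gradients in $u$, $v$ and $r$ have norms at most $2$, $\frac14+O(\varepsilon)$ and $O(\varepsilon)$, respectively. Also $\|\nabla\ell_0\|\le7/2$. For sufficiently small $\varepsilon$, we conclude that $|\tilde\ell|\le2M+4$ and $\|\nabla\tilde\ell\|\le6$.

**Verifying the trajectory.** We claim that, on $[0,2T_0]$, the flow on $S$ is

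$$
(u,q,r)_t(j)=\big(\Omega(t)u_S(j),\ q_t(j),\ te_{S,j}\big).
$$

Along this path $q\le3\Gamma$, so the term containing $\psi$ is inactive. All terms belonging to other samples vanish. In $P_{S,j}$ the sine has argument zero, and the cutoff equals one whenever $\omega\ne0$. At training example $i$, differentiation and (11) give

$$
-\nabla_u\tilde\ell=\omega(t)a_{S,j_i},\qquad-\partial_q\tilde\ell=b_i(t),\qquad-\nabla_r\tilde\ell=\lambda_{y_i}.
$$

Substitution in (2) verifies the claimed path. The solution is unique because the loss is smooth.

After time $2T_0$, keep $u=u_S$ and $r=te_{S,j}$. Let $q$ solve $\dot q(j)=(\mathcal Tb)_j/T_0$ with

$$
b_i=1+\tau_i\psi'(q(j_i))\,\phi_{j_i}(u_S(j_i))\in[1/2,3/2].
$$

Inequality (12) still holds, so the clocks keep increasing and all steering terms remain inactive. By assumption 3 there is no force on $u$. This continuation therefore solves (2) up to time $T_1$. At that time every clock lies in $[3\Gamma+4,M]$, and hence $\psi=1$ at every input.

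**Computing the gap.** The final clock is $q(j)=\langle w,\Phi(x_j)\rangle$, where

$$
w=\sum_i\beta_i\Phi(x_{j_i}),\qquad\beta_i=\frac1{n\theta T_0}\int_0^{T_1}b_i(t)\,dt.
$$

We have $\beta_i\ge0$ and $\sum_i\beta_i\le M/\theta$. Thus $\|w\|^2=\sum_i\beta_iq(j_i)\le M^2/\theta$, and the clock contributes at most $Md_S/\sqrt\theta$ to the gap in absolute value. The coordinate $r$ contributes at most $2/n$. The last term of $\ell_0$ has population mean zero. The gap for $\tilde\ell$ is therefore at least

$$
\frac1n\sum_i\tau_i\phi_{j_i}(u_S(j_i))-\frac{Md_S}{\sqrt\theta}-\frac2n.
$$

Take $\ell=\frac12+\tilde\ell/(4M+8)$ and $T=(4M+8)T_1$. This loss is admissible, its flow has the same endpoint, and (10) follows. ∎

### C.2 Proof of Theorem 4

Take $N=n$ and $d=k-3\ge2$. Partition the input indices into $d$ groups, each of size at least $\lfloor n/d\rfloor$.

The unit ball of $\mathbb R^{d-1}$ contains $4^{d-1}\ge2^d$ points at pairwise distance at least $1/4$. Lifting them to a hemisphere gives unit vectors $e_\sigma\in\mathbb R^d$, for $\sigma\in\{\pm1\}^d$, with at least the same separation. The segments $A_\sigma=\{te_\sigma:1\le t\le\Gamma\}$ are also $1/4$-separated, since $\|te-t'e'\|^2\ge tt'\|e-e'\|^2$ for unit vectors.

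For $j$ in group $l$, obtain $\phi_j$ by mollifying the function

$$
u\longmapsto\sum_\sigma\sigma_l\min\left\{\tfrac1{16},\left(\tfrac18-\operatorname{dist}(u,A_\sigma)\right)_+\right\}
$$

at radius $1/32$. Then $\phi_j$ is smooth and 1-Lipschitz, and it equals $\sigma_l/16$ near $A_\sigma$.

For a sample $S$, let $s_l$ be the sum of its signs $\tau_i$ in group $l$. Choose $\sigma_l$ with $\sigma_ls_l=|s_l|$, and put $a_{S,j}=e_\sigma/\theta$. Every $u_S(j)$ lies in $A_\sigma$. Lemma 3 thus applies to all samples, with $T_0=32\Gamma/\theta$.

If group $l$ has size $z\ge1$, then $\mathbb Es_l^2=z$ and $\mathbb Es_l^4\le3z^2+z\le4z^2$. Hölder's inequality gives $\mathbb E|s_l|\ge\sqrt z/2$. Taking expectations in (10),

$$
\mathbb E\operatorname{gap}_T\ge\frac{c_\Gamma}{32\sqrt2}\sqrt{d/n}-\sqrt{\Gamma/n}-1/n.
$$

This proves the theorem when $k_0$ is large enough in terms of $\Gamma$. ∎

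### C.3 Proof of Proposition 2

On the support, the kernel matrix is $\kappa_0J+(1-\kappa_0)I$. By (3), we can write $f_T(x_j)=b+v_j$, with $\|b\|^2\le T$ and $\sum_j\|v_j\|^2\le T$.

Replacing $f_T$ by the constant $b$ changes the population risk by at most $\sqrt{T/n}$. It changes the empirical risk by at most $n^{-1}\sqrt{T\sum_jm_j^2}$, where $m_j$ is the multiplicity of $x_j$ in the sample. The latter quantity has expectation at most $\sqrt{2T/n}$.

The possible vectors $b$ have an $n^{-1/2}$-net of size at most $(1+2\sqrt{nT})^k$. Hoeffding's inequality and a union bound show that their largest absolute gap has expectation $O(\sqrt{k\log(2+nT)/n})$. ∎

### C.4 Proof of Theorem 5

Put $n=N=p^3$ and $\eta=1/(p+1)$. Use the unit inputs $\tilde x_g=\sqrt\eta\,(\mathbf 1_g,1)$, whose pairwise inner products are $\eta$, $2\eta$ or $3\eta$. Let $\mu$ be as in Appendix C.1. Implied constants below may depend on $\kappa$.

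**The kernel.** Write

$$
\Theta=\gamma J+\alpha G+D,\qquad\gamma=\kappa(\eta),\qquad\alpha=\frac p2\big(\kappa(3\eta)-\kappa(\eta)\big).
$$

Since $0\le\kappa(t)-\kappa_0-\kappa_1t\le t^2$ on $[0,1]$, we have $\alpha\to\kappa_1$ and $\gamma\ge\kappa_1\eta$.

An off-diagonal entry of $D$ vanishes when the two graphs meet zero or two times. It has absolute value at most $9\eta^2$ when they meet once. Exactly $2p(p-1)$ polynomials of degree at most two have one distinct root. The diagonal entries of $D$ have absolute value at most 2 for large $p$. Hence every absolute row sum of $D$ is at most 20.

**The target.** Take $I$, $\phi_g$ and $W_\sigma$ from Lemma 1. For a sample $\{(g_i,\tau_i)\}$, let $m_g$ be the multiplicity of $g$ and let $s_g=\sum_{i:g_i=g}\tau_i$.

For $g\in I$, let $\sigma_g$ be the sign of $s_g$, with ties broken by independent fair coins. Conditionally on the inputs, $\sigma$ is uniform, so it is independent of the inputs. Put

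$$
Y_g=W_\sigma x_g,\qquad U=32p^{1/4},\qquad\bar Y=\frac1n\sum_iY_{g_i},\qquad a_{S,g}=\frac n{\alpha p}(Y_g-\bar Y).
$$

The vectors $a_{S,g_i}$ sum to zero. Therefore

$$
u_S(g)=\frac1p\sum_iG_{g,g_i}(Y_{g_i}-\bar Y)+\frac1{\alpha p}\sum_iD_{g,g_i}(Y_{g_i}-\bar Y). \tag{13}
$$

**Accuracy of the target.** Condition on $\sigma$. By (4), $\mathbb E\bar Y=0$ and $\mathbb E[p^{-1}\sum_iG_{g,g_i}Y_{g_i}]=Y_g$. Since $\Pr(m_g\ge m)\le1/m!$, we have $\max_gm_g\le\sqrt p$ with probability $1-o(1)$.

For independent vectors $\xi_i$ of norm at most $b$, the second moment bound and the bounded differences inequality give

$$
\Pr\Big(\Big\|\sum_i(\xi_i-\mathbb E\xi_i)\Big\|>b\sqrt n(1+t)\Big)\le e^{-t^2/2}.
$$

Use $t=\log p$ and a union bound over $g$. With probability $1-o(1)$, the following estimates hold simultaneously.

- In $p^{-1}\sum_iG_{g,g_i}Y_{g_i}$, the terms with $g_i\ne g$ have norm at most $2U/p^2$. Their sum deviates from its mean by $O(U\log p/\sqrt p)$.
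- The terms with $g_i=g$ deviate from their mean by at most $|m_g-1|U/p\le U/\sqrt p$.
- We have $\|\bar Y\|=O(U\log p/p^{3/2})$ and $p^{-1}\sum_iG_{g,g_i}\le3p$.
- The second sum in (13), including its prefactor, has norm at most $40U/(\alpha\sqrt p)$.

Together they give

$$
\max_g\|u_S(g)-Y_g\|=O(p^{-1/4}\log p)<1/8. \tag{14}
$$

Let $\mathcal E$ consist of the multisets with $\max_gm_g\le\sqrt p$ for which some choice of tie-breaking gives an error below $1/8$ in (14). Fix one such choice for each multiset. Then $\Pr(S\in\mathcal E)\to1$.

**Applying Lemma 3.** On $\mathcal E$, for large $p$,

$$
\gamma\le\frac1n\sum_i\Theta_{g,g_i}\le\kappa(3\eta)+\frac{\sqrt p}{n}\le3\gamma+9\eta^2+p^{-5/2}\le4\gamma.
$$

Assumption 1 therefore holds with $\theta=\gamma$ and $\Gamma=4$. Moreover, $\|a_{S,g}\|\le2nU/(\alpha p)$, $\|u_S(g)\|\le2U$ and $1/\gamma=O(p)$. Assumption 2 thus holds with $T_0=O(n/\sqrt p)$. Assumption 3 follows from (14) and Lemma 1.

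The correlation in (10) is

$$
\frac1n\sum_i\tau_i\phi_{g_i}(u_S(g_i))=\frac1{4n}\sum_{g\in I}|s_g|\ge\frac{|\{g\in I:m_g=1\}|}{4n}.
$$

The count on the right has expectation at least $n/(8e)$, and replacing one example changes it by at most 2. It therefore exceeds $n/24$ with probability $1-o(1)$, making the correlation at least $1/96$.

Finally, $\mathbb Ed_S^2/\gamma\le1/(n\gamma)\to0$. Lemma 3 gives an admissible loss with $p+3$ outputs whose gap is bounded below by a positive constant, with probability $1-o(1)$, at a time $T=O(n/\sqrt p)$. ∎
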